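# Attraction and Repulsion of Saddle Points in Sequential Quadratic Programming Methods with Prescribed Variable Matrices

Claude

*Autonomous unpublished manuscript*

**Summary.** With a fixed positive definite matrix and a fixed stepsize, sequential quadratic programming for an equality constrained problem is repelled by every Kuhn-Tucker point whose reduced Hessian has a negative eigenvalue. We ask how much of this survives when the matrices and stepsizes follow a schedule fixed in advance. Let $x_*$ be a Kuhn-Tucker point with independent constraint gradients and a nonsingular reduced Hessian having $p$ positive and $q\ge1$ negative eigenvalues. Then $x_*$ is locally repulsive for every schedule of period two, however long the steps, and for every periodic schedule whose steps satisfy an explicit eigenvalue inequality. Both results are sharp. Any step violating the inequality can be completed, by two unit steps satisfying it, to a schedule of period three that converges to $x_*$ from all nearby points, $(3q+2)$-step Q-quadratically. Such steps exist exactly when $p\ge1$. In that case the least number of steps that can square the error from all nearby points is $2\lceil q/p\rceil+1$.

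Subject classification: AMS(MOS): 65K05, 90C55, 15A23.

## 1. Introduction

This paper deals with sequential quadratic programming (SQP) methods for the problem

$$(P)\qquad \min f(x),\qquad x\in\mathbf R^n:\ g(x)=0,$$

where $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $0\le m<n$. (For $m=0$ they reduce to preconditioned gradient methods.) We write $L(x,u):=f(x)+u^Tg(x)$ for the Lagrangian, $\|\cdot\|$ for the Euclidean norm and $\rho$ for the spectral radius. The symbols $\succ$, $\succeq$ refer to the definiteness order of symmetric matrices.

Throughout, $x_*$ is a Kuhn-Tucker (K.-T.) point with the following properties.

(A) 1) $f,g\in C^2$, and their second derivatives are Lipschitz continuous at $x_*$.

2) rank $Dg(x_*)=m$.

3) $g(x_*)=0$ and $\nabla_xL(x_*,u_*)=0$ for some $u_*$.

4) The reduced Hessian $H:=Z^TW_*Z$ is nonsingular. Here $W_*:=D_x^2L(x_*,u_*)$, and $Q=(Y,Z)$ is an orthogonal matrix whose last $d:=n-m$ columns $Z$ span the nullspace of $Dg(x_*)$.

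Let $H$ have $p$ positive and $q$ negative eigenvalues. Then $x_*$ is a strict local minimizer if $q=0$, a strict local maximizer if $p=0$, and a *saddle point* otherwise.

An SQP-method (Han [4], Powell [10]) computes the solution $s_k$ of

$$(1.1)\qquad \min\ Df(x_k)s+\tfrac12s^TB_ks,\qquad s:\ g(x_k)+Dg(x_k)s=0,$$

and puts

$$(1.2)\qquad x_{k+1}:=x_k+\lambda_ks_k=:\Phi_k(x_k).$$

By a *step* we mean a pair $(B,\lambda)$ with $B=B^T$, $\lambda>0$ and $M:=Z^TBZ\succ0$. It is a *unit step* if $\lambda=1$. A *schedule* is a sequence of steps $(B_k,\lambda_k)$ that does not depend on $x_0$, and an *$N$-cycle* is a schedule of period $N$.

We call $x_*$ *attractive* for a schedule if there are $C$ and $\theta<1$ such that $\|x_k-x_*\|\le C\theta^k\|x_0-x_*\|$ for all $k$ and all $x_0$ near $x_*$. We call it *repulsive* if, for some $\epsilon>0$, the points $x_0$ whose iterates all satisfy $\|x_k-x_*\|\le\epsilon$ form a set of Lebesgue measure zero.

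Stoer and Tapia [13] studied constant schedules. They proved that a minimizer is attractive for small $\lambda$, and that $q\ge1$ forces $\rho(D\Phi(x_*))>1$ for every $\lambda>0$. They offered this as an informal reason for keeping all $B_k$ positive definite: the method should then stay away from the wrong K.-T. points. But the $B_k$ are meant to change, and the spectral radii of several matrices say little about that of their product. So we ask: *if every single $\Phi_k$ repels $x_*$, can a schedule of them attract it?*

The answer depends on the period and on one number attached to each step. Let $q\ge1$, let

$$\mu_1\le\dots\le\mu_q<0<\mu_{q+1}\le\dots\le\mu_d$$

be the eigenvalues of $M^{-1}H$, and call the step *safe* if

$$(1.3)\qquad \omega(B,\lambda):=\lambda(\mu_q+\mu_d)\le2 .$$

This is weaker than the usual descent condition $\lambda\mu_d<2$. At a maximizer every step is safe, and at a saddle point unsafe steps always exist. Under (A) with $q\ge1$ we obtain the following results.

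The point $x_*$ is repulsive for *every* 2-cycle, safe or not (Theorem 1). It is also repulsive for every cycle of safe steps, and for nonperiodic schedules under uniform bounds and a uniform margin in (1.3) (Theorem 2). On the other hand, *every* unsafe step belongs to a 3-cycle for which $x_*$ is attractive, with multi-step quadratic convergence. The other two steps of the cycle are safe unit steps (Theorem 3). Thus each saddle point satisfying (A) can be made attractive with positive definite matrices, and the least period that does so is three, in every dimension.

For a saddle point we also find the least number of steps that can square the error, namely $2\lceil q/p\rceil+1$ (Theorem 4). Finally, local convergence persists with high probability if the three steps are taken in random order. If all three are unit steps, a nonmonotone line search with enough memory eventually accepts every step of the cycle (Theorem 5).

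The closest later work concerns unconstrained problems. Lee et al. [6] proved that first order methods with a fixed iteration function avoid strict saddle points. Panageas, Piliouras and Wang [8] and Muşat and Boumal [7] treated prescribed variable stepsizes. The general theorem of [7] needs a splitting that is invariant under all the Jacobians. Such a splitting exists when only the stepsize varies, but in general not when $B_k$ varies, and Theorems 1 and 2 need none.

In [7, Remark 2.7] two unstable matrices with $(g_1g_2g_2)^2=0$ show that the splitting cannot simply be dropped for general maps. These cannot be Jacobians of (1.2) at a common point: $\det(I-g_1)$ and $\det(I-g_2)$ have opposite signs, whereas $\det(I-D\Phi_k(x_*))$ always has the sign of $\det H$. In an example of Schaeffer and McCalla [11], a distant region collapses onto the stable manifold of a saddle point, which itself remains repulsive.

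All our statements are local and concern matrices chosen independently of the iterates. The attracting cycles are constructed from data at $x_*$. Nothing is asserted about quasi-Newton updates.

## 2. Products of the Jacobians of $\Phi_k$

We start from the following result [13, Lemma 2 and (3.2)].

**Lemma 1.** *Assume (A) and let $c>0$. There are $\epsilon,C>0$ such that, for every step with $\|B\|,\|M^{-1}\|,\lambda\le c$, the iteration function $\Phi$ is continuously differentiable for $\|x-x_*\|\le\epsilon$. It satisfies $\Phi(x_*)=x_*$, $\|D\Phi(x)-D\Phi(x_*)\|\le C\|x-x_*\|$, and*

$$(2.1)\qquad D\Phi(x_*)=Q\begin{pmatrix}(1-\lambda)I&0\\ PZ^T(B-W_*)Y&T\end{pmatrix}Q^T,\qquad P:=\lambda M^{-1},\quad T:=I-PH .$$

In particular $D\Phi(x_*)Z=ZT$. Hence for $\Psi:=\Phi_{N-1}\circ\dots\circ\Phi_0$,

$$(2.2)\qquad D\Psi(x_*)Z=Z\Theta,\qquad \Theta:=T_{N-1}\cdots T_0,$$

and every eigenvalue of $\Theta$ is one of $D\Psi(x_*)$. Every $P\succ0$ arises from a unit step with $B\succ0$, for instance from $B=YY^T+ZP^{-1}Z^T$. We therefore have to study products of matrices $I-PH$ with $H$ fixed and $P\succ0$ arbitrary.

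Put $h(z):=z^THz$. A subspace is called *positive* or *negative* if $h$ is positive or negative definite on it. We use two consequences of Sylvester's law of inertia. The $H$-orthogonal complement of a $q$-dimensional negative subspace is positive. The $H$-orthogonal complement of any positive subspace contains a $q$-dimensional negative subspace.

We begin with two factors.

**Lemma 2.** *For any two steps, $T_1T_0$ has $q$ linearly independent eigenvectors whose eigenvalues are real and greater than $1$.*

Proof: We count sign changes along the symmetric pencil

$$K(\nu):=\begin{pmatrix}P_0-H^{-1}&\nu H^{-1}\\ \nu H^{-1}&P_1-H^{-1}\end{pmatrix},\qquad \nu\ge1 .$$

Since

$$K(\nu)\begin{pmatrix}Hz_0\\Hz_1\end{pmatrix}=\begin{pmatrix}\nu z_1-T_0z_0\\ \nu z_0-T_1z_1\end{pmatrix},$$

the nullspaces of $K(\nu)$ and of $T_1T_0-\nu^2I$ have the same dimension. The quadratic form of $K(1)$ is

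$$w_0^TP_0w_0+w_1^TP_1w_1-(w_0-w_1)^TH^{-1}(w_0-w_1).$$

It is positive definite on the pairs for which $w_0-w_1$ lies in the span of the eigenvectors of $H$ with negative eigenvalues. These pairs form a space of dimension $d+q$. On the other hand,

$$\lim_{\nu\to\infty}K(\nu)/\nu=\begin{pmatrix}0&H^{-1}\\H^{-1}&0\end{pmatrix}$$

has $d$ positive and $d$ negative eigenvalues.

Let $\kappa_1(\nu)\ge\dots\ge\kappa_{2d}(\nu)$ be the eigenvalues of $K(\nu)$. For $j=1,\dots,q$ the continuous function $\kappa_{d+j}$ is positive at $1$ and negative for large $\nu$, so it has a zero $\nu_j>1$. If $r$ of the $\nu_j$ coincide, the nullspace of $K(\nu_j)$ has dimension at least $r$. This gives $q$ independent eigenvectors, with eigenvalues $\nu_j^2$. ∎

The next lemma explains (1.3): a step is safe if and only if $T$ maps the cone $\{z: h(z)<0\}$ into itself.

**Lemma 3.** *Let $q\ge1$. For a step $(B,\lambda)$ with $\omega=\omega(B,\lambda)$ put*

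$$a:=1-\lambda\mu_q,\qquad b:=\max\{1,\,a+\omega-2\},\qquad \tau:=\tfrac12(a^2+b^2),\qquad \underline\mu:=\min_i|\mu_i| .$$

*a) If the step is safe, then $a\ge b$, $\tau\ge a>1$, and for all $z$*

$$(2.3)\qquad h(Tz)\le\tau\,h(z)-(a-b)\,\underline\mu\;z^TMz .$$

*b) If it is not safe, there is a $v$ with $h(v)<0<h(Tv)$.*

Proof: Choose $M$-orthogonal vectors $w_i$ with $Hw_i=\mu_iMw_i$ and $|h(w_i)|=1$. They are also $H$-orthogonal, and $Tw_i=(1-\lambda\mu_i)w_i$. For $z=\sum\zeta_iw_i$ put $h_-:=\sum_{i\le q}\zeta_i^2$ and $h_+:=\sum_{i>q}\zeta_i^2$. Then

$$h(z)=h_+-h_-,\qquad h_++h_-\ge\underline\mu\,z^TMz .$$

We have $1-\lambda\mu_i\ge a>1$ for $i\le q$. Because $\lambda\mu_d-1=a+\omega-2$, we also have $|1-\lambda\mu_i|\le b$ for $i>q$. Therefore

$$h(Tz)\le b^2h_+-a^2h_-=\tau h(z)-\tfrac12(a^2-b^2)(h_++h_-).$$

If $\omega\le2$, then $a\ge b\ge1$. Hence $\frac12(a^2-b^2)\ge a-b\ge0$ and $\tau\ge\frac12(a^2+1)\ge a$, which gives a).

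If $\omega>2$, then $\mu_d>0$ and $Tw_d=-bw_d$ with $b>a$. For $a/b<\beta<1$ the vector $v:=w_q+\beta w_d$ has $h(v)=\beta^2-1<0$ and $h(Tv)=\beta^2b^2-a^2>0$. ∎

Our cycles will use safe steps that annihilate a positive subspace.

**Lemma 4.** *Let $p,q\ge1$. Let $V$ be a $d\times q$-matrix with $V^THV\prec0$, and let $S=S^T$ satisfy*

$$(2.4)\qquad S+(V^THV)^{-1}\succ0 .$$

*Then there is a unit step with $B\succ0$ and $\omega(B,1)<1$ for which*

$$(2.5)\qquad T=-VSV^TH,\qquad D\Phi(x_*)=ZTZ^T .$$

Proof: Choose a $d\times p$-matrix $U$ with $U^THV=0$ and $U^THU=I$. Then $(U,V)$ is nonsingular and $H^{-1}=UU^T+V(V^THV)^{-1}V^T$. By (2.4),

$$P:=H^{-1}+VSV^T=UU^T+V\big(S+(V^THV)^{-1}\big)V^T\succ0,$$

and $I-PH=-VSV^TH$. The matrix

$$B:=Q\begin{pmatrix}\beta I&Y^TW_*Z\\Z^TW_*Y&P^{-1}\end{pmatrix}Q^T$$

is positive definite for large $\beta$, and (2.1) with $\lambda=1$ yields (2.5). Since $PHU=U$, all $p$ positive eigenvalues of $PH$ equal $1$. Hence $\omega=1+\mu_q<1$. ∎

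Note that any $S\succ0$ satisfies (2.4) after multiplication by a large number. Such a scaling does not affect the nilpotency of a product, and this is what allows us to use the following lemma.

**Lemma 5.** *For every singular real $q\times q$-matrix $F$ there are $S,S'\succ0$ such that $SS'F$ is nilpotent.*

Proof: It suffices to find an $E$ with $q$ distinct positive eigenvalues such that $EF$ is nilpotent. Indeed, then $E=XDX^{-1}=(XDX^T)(XX^T)^{-1}$ with a diagonal $D\succ0$. The existence of $E$ does not depend on the basis, and we prove it by induction on $q$. It is clear if $F=0$, which covers $q=1$.

Let $F\ne0$ and $Fx=0$, $x\ne0$. As $F$ is not a multiple of $I$, there is a $y$ with $Fy\notin\operatorname{span}(y)$. Then also $x\notin\operatorname{span}(y)$. So some hyperplane $\mathcal X$ through the origin contains $y$ but neither $x$ nor $Fy$. With respect to $\operatorname{span}(x)\oplus\mathcal X$,

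$$F=\begin{pmatrix}0&l^T\\0&F'\end{pmatrix},\qquad l^Ty\ne0 .$$

Put $w:=F'y/l^Ty$. The matrix $F'':=F'-wl^T$ annihilates $y$. By induction, $E''F''$ is nilpotent for some $E''$ with distinct positive eigenvalues. Take $\alpha>0$ different from these, and put

$$E:=\begin{pmatrix}\alpha&0\\-E''w&E''\end{pmatrix}.\qquad\text{Then}\qquad EF=\begin{pmatrix}0&\alpha l^T\\0&E''F''\end{pmatrix}$$

is nilpotent. ∎

(Lemma 5 is essentially a special case of the factorization theorem of Sourour and Tang [12]; the proof is included for completeness. That three positive definite factors can produce much more than two is familiar from the work of Ballantine [1].)

## 3. Local Analysis of Variable Schedules

We now pass from the Jacobians to the iteration itself, writing $e_k:=x_k-x_*$. Repulsion will be deduced from a standard invariant cone argument (compare [5, Section 6.2]).

**Lemma 6.** *Let the maps $\Psi_k$ be continuously differentiable on a ball around their common fixed point $x_*$. Assume that the $A_k:=D\Psi_k(x_*)$ are bounded and that $D\Psi_k(x)\to A_k$ as $x\to x_*$, uniformly in $k$. Suppose there are a symmetric $G$ with a negative eigenvalue, a $\delta>0$ and numbers $\tau_k\ge1+\delta$ such that*

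$$(3.1)\qquad A_k^TGA_k\preceq\tau_kG-\delta I\qquad\text{for all }k .$$

*Then $x_*$ is repulsive for the iteration $x_{k+1}=\Psi_k(x_k)$. In particular, $x_*$ is repulsive for any cycle whose matrix $\Theta$ in (2.2) has $\rho(\Theta)>1$.*

Proof: Let $\Omega$ be the closed set of starting points whose iterates all satisfy $\|x_k-x_*\|\le\epsilon$. The difference $r_k$ of two such sequences obeys $r_{k+1}=\bar A_kr_k$, where $\bar A_k$ is a mean of $D\Psi_k$ over a segment in the ball. For small $\epsilon$, (3.1) therefore gives

$$r_{k+1}^TGr_{k+1}\le\tau_k\,r_k^TGr_k .$$

As $r_k$ is bounded, $r_0^TGr_0<0$ is impossible. So if $w^TGw<0$, every line parallel to $w$ meets $\Omega$ at most once. By Fubini's theorem $\Omega$ has measure zero.

For a cycle take $\Psi_k\equiv\Psi$ and $A:=D\Psi(x_*)$, so that $\rho(A)>1$ by (2.2). Choose $t\in(1,\rho(A))$ that is not the modulus of an eigenvalue. Split $e=e'+e''$ along the invariant subspaces belonging to the moduli below and above $t$. These carry inner product norms with $|Ae'|<t|e'|$ and $|Ae''|>t|e''|$ for nonzero vectors. Then (3.1) holds with $e^TGe:=|e'|^2-|e''|^2$, $\tau_k:=t^2$ and a small $\delta$. ∎

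Lemmas 2 and 6, together with (2.2), extend the repulsion theorem of [13] from period one to period two, still with no restriction on the stepsizes:

**Theorem 1.** *Assume (A) and $q\ge1$. For every 2-cycle, $D(\Phi_1\circ\Phi_0)(x_*)$ has at least $q$ real eigenvalues greater than $1$, counted with multiplicity, and $x_*$ is repulsive.*

For longer periods we need (1.3).

**Theorem 2.** *Assume (A) and $q\ge1$. Then $x_*$ is repulsive*

*a) for every cycle of safe steps, and*

*b) for every schedule that satisfies, for some $c\ge1$ and all $k$,*

$$(3.2)\qquad \|B_k\|,\ \|M_k^{-1}\|\le c,\qquad 1/c\le\lambda_k\le2,\qquad \omega(B_k,\lambda_k)\le2-1/c .$$

Proof: a) By Lemma 3, $h(\Theta z)\le\alpha h(z)$ for all $z$, where $\alpha:=\tau_0\cdots\tau_{N-1}>1$. If $h(z)<0$, then $|h(\Theta^jz)|\ge\alpha^j|h(z)|$ for all $j$. Hence $\rho(\Theta)\ge\sqrt\alpha>1$, and Lemma 6 applies.

b) The numbers $1/\mu_i$ are the eigenvalues of $H^{-1}M_k$, so $\underline\mu_k\ge1/(c\|H^{-1}\|)$. Moreover

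$$a_k-1\ge\lambda_k\underline\mu_k,\qquad a_k-b_k=\min\{a_k-1,\,2-\omega_k\},\qquad z^TM_kz\ge\|z\|^2/c .$$

Lemma 3 thus provides a $\delta_1>0$, independent of $k$, with

$$\tau_k\ge1+\delta_1,\qquad h(T_kz)\le\tau_kh(z)-\delta_1\|z\|^2 .$$

For $e=Yy+Zz$ define $e^TGe:=h(z)+\gamma\|y\|^2$ with $\gamma>0$. The blocks of $A_k:=D\Phi_k(x_*)$ in (2.1) are bounded, and $(1-\lambda_k)^2\le1$. Hence

$$e^T(A_k^TGA_k-\tau_kG)e\le-\delta_1\|z\|^2+C\big(\|y\|\|z\|+\|y\|^2\big)-\gamma\delta_1\|y\|^2$$

with $C$ independent of $k$ and $\gamma$. For large $\gamma$ this gives (3.1). Lemma 1 supplies the other hypotheses of Lemma 6. ∎

We come to the main result. It shows that neither the period in Theorem 1 nor the class of steps in Theorem 2a) can be enlarged.

**Theorem 3.** *Assume (A) and $q\ge1$, and let $(B_1,\lambda_1)$ be any step that is not safe. Then there are safe unit steps $(B_0,1)$ and $(B_2,1)$ with $B_0,B_2\succ0$ such that $\Psi:=\Phi_2\circ\Phi_1\circ\Phi_0$ satisfies*

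$$D\Psi(x_*)^q=0 .$$

*The point $x_*$ is attractive for this 3-cycle, and there is a $C$ such that for all $x_0$ close to $x_*$*

$$(3.3)\qquad \|x_{k+3q+2}-x_*\|\le C\|x_k-x_*\|^2,\qquad k=0,1,\dots$$

Remarks: 1. Every saddle point admits an unsafe unit step with $B_1\succ0$. Choose $M_1$ with the same eigenvectors as $H$, so that the $\mu_i$ take only the values $-1$ and $4$. Then $\omega=3$. Hence, under (A), *the least period of a cycle for which $x_*$ is attractive is $1$ at a minimizer and $3$ at a saddle point, and at a maximizer there is no such cycle.* The first case is [13, Theorem 1].

2. The inequality $\rho(D\Psi(x_*))<1$ survives small changes of the three steps. So attraction, at a linear rate, holds for an open set of 3-cycles.

Proof: By Lemma 3b) there is a $v$ with $h(v)<0<h(T_1v)$. In particular $p\ge1$. Let the columns of $V_0$ be a basis of a $q$-dimensional negative subspace, with $v$ as the first column. Let the columns of $V_2$ be a basis of a $q$-dimensional negative subspace that is $H$-orthogonal to $T_1v$.

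The matrix $V_0^THV_2$ is nonsingular. Indeed, if $V_0^THV_2\xi=0$, then $V_2\xi$ lies both in a negative subspace and in the positive complement of the range of $V_0$, so $\xi=0$. After replacing $V_2$ by $V_2(V_0^THV_2)^{-1}$ we have

$$(3.4)\qquad V_0^THV_2=I .$$

The first column of $F:=V_2^THT_1V_0$ is zero. By Lemma 5 there are $S_0,S_2\succ0$ such that $S_0S_2F$ is nilpotent. The similar matrix $\Gamma:=S_2FS_0$ then satisfies $\Gamma^q=0$. We scale $S_0$ and $S_2$ so that both pairs $(V_i,S_i)$ satisfy (2.4), and take the corresponding steps from Lemma 4. Then

$$\Theta=T_2T_1T_0=V_2S_2\,(V_2^THT_1V_0)\,S_0V_0^TH=V_2\Gamma V_0^TH,$$

and (3.4) gives $\Theta^q=V_2\Gamma^qV_0^TH=0$. Since $D\Phi_0(x_*)=ZT_0Z^T$ and $D\Phi_i(x_*)Z=ZT_i$, we have $D\Psi(x_*)=Z\Theta Z^T$. Hence $D\Psi(x_*)^q=0$.

By Lemma 1, $e_{k+1}=D\Phi_k(x_*)e_k+O(\|e_k\|^2)$. So near $x_*$ a single step enlarges the error at most by a fixed factor $\Lambda\ge1$, while $q$ complete cycles turn an error $e$ into $O(\|e\|^2)$. This proves attraction. Any $3q+2$ consecutive steps contain $q$ complete cycles, which gives (3.3). ∎

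The unsafe step may even be arbitrarily rare. Normalize the basis in Lemma 4 by $V^THV=-I$. Then (2.4) reads $S\succ I$, and $(-VSV^TH)^j=-VS^jV^TH$. So for any $j$ the third step can be replaced by $j$ equal safe steps, belonging to $S^{1/j}$, without changing $D\Psi(x_*)$.

*Example.* For $x=(\xi_1,\xi_2,\xi_3)^T$ let

$$f(x)=2\xi_1^2\xi_3^2-\tfrac12\xi_2^2,\qquad g(x)=\tfrac12(\|x\|^2-1),\qquad B=\begin{pmatrix}20&12&0\\12&8&0\\0&0&1\end{pmatrix}\succ0 .$$

We use unit steps with the two matrices $B$ and $I$. At the global minimizers $(0,\pm1,0)^T$ we have $H=I$, $T_B=\operatorname{diag}(19/20,0)$ and $T_I=0$. These points are attractive for every cycle formed from $B$ and $I$. At the saddle point $x_*=(0,0,1)^T$,

$$H=\begin{pmatrix}4&0\\0&-1\end{pmatrix},\qquad T_B=\frac14\begin{pmatrix}-1\\3\end{pmatrix}(4,\,3),\qquad T_I=\begin{pmatrix}-3&0\\0&2\end{pmatrix}.$$

The spectral radii of $T_B$, $T_I$ and $T_IT_B$ are $5/4$, $3$ and $15/2$. Thus $x_*$ is repulsive for either matrix alone and for the two in alternation. But

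$$T_I^2T_B=\frac14\begin{pmatrix}-9\\12\end{pmatrix}(4,\,3)$$

has square zero, and the other blocks in (2.1) vanish. So the schedule $B,I,I,B,I,I,\dots$ converges to the saddle point from a full neighbourhood. This realizes the pattern of [7, Remark 2.7] within an SQP-method.

Although the period three does not depend on the dimension, the number of steps in (3.3) does. Some such dependence is unavoidable. At a minimizer, one unit step with $Z^T(B-W_*)=0$ squares the error, in agreement with the criterion of Boggs, Tolle and Wang [2]. The next theorem gives the corresponding number for a saddle point.

**Theorem 4.** *Assume (A) and $p,q\ge1$. There exist $N$ steps for which*

$$(3.5)\qquad \|x_N-x_*\|=o(\|x_0-x_*\|)\qquad\text{as }x_0\to x_*$$

*if and only if $N\ge2\lceil q/p\rceil+1$. In that case one can use unit steps with $B_k\succ0$, and $\|x_N-x_*\|=O(\|x_0-x_*\|^2)$.*

Proof: If (3.5) holds, then $T_{N-1}\cdots T_0=0$ by (2.2). Each $T_k$ has rank at least $q$, and by Lemma 2 so has each product $T_{k+1}T_k$. Group the factors into $\lceil N/2\rceil$ blocks of at most two. Each block has nullity at most $p$, and nullity is subadditive under products. Hence $p+q\le p\lceil N/2\rceil$, that is, $N\ge2\lceil q/p\rceil+1$.

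For the converse, let $\mathcal R$ be a negative subspace of dimension $r\ge1$, and put $j:=\min\{r,p\}$. We construct two unit steps, with matrices $T'$ and $T''$, such that $T''T'\mathcal R$ is a negative subspace of dimension at most $r-j$.

Choose an $H$-orthogonal basis $v_1,\dots,v_q,w_1,\dots,w_p$ with $h(v_i)=-1$, $h(w_i)=1$ and $v_1,\dots,v_j\in\mathcal R$. Put $y_i:=v_i+3w_i$ for $i\le j$ and $y_i:=v_i$ for $i>j$, and let

$$P':=\sum_{i=1}^pw_iw_i^T+\sum_{i=1}^qy_iy_i^T\succ0,\qquad T':=I-P'H .$$

For $i\le j$ we find $T'v_i=2v_i+3w_i$. These vectors are $H$-orthogonal and have $h=5$, so they span a positive subspace. Let $T''$ come from Lemma 4, with the range of $V$ chosen $H$-orthogonal to this subspace. Then $T''T'v_i=0$ for $i\le j$, and the range of $T''$ is negative, as required.

Now begin with any step from Lemma 4. The range of its matrix $T_0$ is negative and has dimension $q$. After at most $\lceil q/p\rceil$ pairs of the kind just constructed, the range of the product is zero. Because $D\Phi_0(x_*)=ZT_0Z^T$, the Jacobian of the composite map vanishes at $x_*$, and further steps do not change this. Lemma 1 gives the quadratic estimate. ∎

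One might hope to remove the attraction by randomizing the order of the steps, or by testing them with a merit function. For the latter we consider

$$\phi(x):=f(x)+\gamma\|g(x)\|_1,\qquad \gamma>\|u_*\|_\infty,\qquad \Delta_k:=Df(x_k)s_k-\gamma\|g(x_k)\|_1,$$

with a nonmonotone test of the type introduced by Grippo, Lampariello and Lucidi [3] and used for SQP-methods by Panier and Tits [9]. It accepts the unit step if

$$(3.6)\qquad \phi(x_k+s_k)\le\max_{0\le j\le J}\phi(x_{k-j})+\sigma\Delta_k .$$

Here $0<\sigma<1$, and for $i<0$ the symbol $\phi(x_i)$ stands for a fixed initial reference value $\bar\phi$.

**Theorem 5.** *Assume (A) and $p,q\ge1$, and consider three steps as in Theorem 3.*

*a) Let the step at each iteration be drawn independently from these three, with fixed positive probabilities. For every $\eta>0$ there is an $\epsilon>0$ such that, with probability at least $1-\eta$, the iterates from all $\|x_0-x_*\|\le\epsilon$ are defined and satisfy $\lim_k\|x_k-x_*\|^{1/k}=0$.*

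*b) Let the steps be taken cyclically, with $\lambda_1=1$, and let $J\ge3q+3$. If $x_0$ is close enough to $x_*$, then (3.6) holds for all $k\ge3q+3$. If moreover $\bar\phi>\phi(x_*)$, it holds for all $k\ge0$.*

Proof: a) Divide the iterations into blocks of length $3q$, and call a block good if it consists of $q$ copies of the cycle. The blocks are good independently, with some probability $\pi>0$. If $n_j$ of the first $j$ blocks are good, then $n_j/j\to\pi$ almost surely.

Let $\Lambda$ be as in the proof of Theorem 3. For every $\theta\in(0,1)$ there is an $\epsilon_\theta>0$ with the following property. A block starting within $\epsilon_\theta$ of $x_*$ is well defined and multiplies the norm of the error by at most $\Lambda^{3q}$, and by at most $\theta$ if it is good. Fix $\theta$ with $\theta^\pi\Lambda^{3q}<1$. Then $X_j:=\theta^{n_j}\Lambda^{3qj}\to0$ almost surely. So for small $\epsilon$ the event $\epsilon\sup_jX_j\le\epsilon_\theta$ has probability at least $1-\eta$.

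On this event, induction gives $\|e_{3qj}\|\le X_j\|e_0\|$, so that $e_k\to0$ almost surely. The same estimate can then be applied from a late block onwards with any $\theta'\in(0,1)$. It yields $\limsup_j\|e_{3qj}\|^{1/j}\le(\theta')^\pi\Lambda^{3q}$, and $\theta'\to0$ proves a).

b) We first show that $\phi(x_i)$ lies well above $\phi(x_*)$ whenever the next step reduces the error sharply. Let $A_i:=D\Phi_i(x_*)$. Suppose $e\ne0$, $Dg(x_*)e=0$ and $A_ie=0$. Then $e=Zz$ with $Hz=M_iz$, so $e^TW_*e=z^TM_iz>0$. By the usual compactness argument (Finsler's lemma) there are $\kappa,\delta>0$ such that, for each of the three steps and all $e$,

$$e^TW_*e+\kappa\|Dg(x_*)e\|^2+\kappa\|A_ie\|^2\ge4\delta\|e\|^2 .$$

Taylor expansion of $L(\cdot,u_*)$ gives

$$\phi(x_i)-\phi(x_*)\ge\tfrac12e_i^TW_*e_i+(\gamma-\|u_*\|_\infty)\|g(x_i)\|_1-O(\|e_i\|^3).$$

Near $x_*$ the middle term is at least $\frac\kappa2\|g(x_i)\|^2=\frac\kappa2\|Dg(x_*)e_i\|^2+O(\|e_i\|^3)$. Also $\|A_ie_i\|^2=\|e_{i+1}\|^2+O(\|e_i\|^3)$. Hence, for $x_0$ close to $x_*$ and all $i\ge0$,

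$$(3.7)\qquad \phi(x_i)-\phi(x_*)\ge\delta\|e_i\|^2-\kappa\|e_{i+1}\|^2 .$$

Next, unit steps give $g(x_k)=O(\|s_{k-1}\|^2)=O(\|e_{k-1}\|^2)$ for $k\ge1$. Furthermore

$$\phi(x_{k+1})-\phi(x_*)=O\big(\|e_{k+1}\|^2+\|g(x_{k+1})\|\big),\qquad Df(x_k)s_k=D_xL(x_k,u_*)s_k+u_*^Tg(x_k).$$

Since $D_xL(x_k,u_*)$ and $s_k$ are $O(\|e_k\|)$, there is a constant $C_1$ with

$$(3.8)\qquad \phi(x_{k+1})-\sigma\Delta_k-\phi(x_*)\le C_1\|e_{k-1}\|^2,\qquad k\ge1 .$$

Put $\ell:=3q+2$ and let $k\ge\ell+1$. If $e_{k-1}=0$, then (3.6) is trivial. Otherwise (3.3) shows that one of the $\ell$ quotients $\|e_{i+1}\|/\|e_i\|$, $k-1-\ell\le i\le k-2$, is at most $t:=(C\sup_j\|e_j\|)^{1/\ell}$. Note that $t\to0$ as $x_0\to x_*$. For this $i$ we have $\|e_{k-1}\|\le\Lambda^\ell t\|e_i\|$. For small $t$, (3.8) and (3.7) give

$$\phi(x_{k+1})-\sigma\Delta_k-\phi(x_*)\le C_1\Lambda^{2\ell}t^2\|e_i\|^2\le(\delta-\kappa t^2)\|e_i\|^2\le\phi(x_i)-\phi(x_*).$$

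As $k-i\le\ell+1\le J$, this proves (3.6).

Finally, for $k\le\ell$ the maximum in (3.6) is at least $\bar\phi$, whereas $\phi(x_{k+1})-\sigma\Delta_k\to\phi(x_*)$ as $x_0\to x_*$. So if $\bar\phi>\phi(x_*)$, these first steps are accepted as well. ∎
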